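# The Second Term of the Minimax Risk for the Derivative of the Invariant Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary scalar diffusion with unit diffusion coefficient is observed continuously on $[0,T]$. We study the $L^2$ minimax risk for the derivative of its invariant density over the class of Dalalyan and Kutoyants, which is defined by an integer smoothness $k\ge2$, a radius $R$ and an ergodicity bound $D$. We prove that this risk equals
$$P(k,R)\,T^{-2k/(2k+1)}+\frac{4D}{T}\,(1+o(1)),$$
where $P(k,R)$ is Pinsker's constant. The expansion holds for every fixed $D>0$, and more generally when $D=D_T$ is bounded away from zero and is $o(T)$. A kernel-type estimator that uses $k$ and $R$, but not $D$, attains both terms. We also show that Pinsker's term is asymptotically exact if and only if $T^{-2k/(6k+3)}\ll D_T\ll T^{1/(2k+1)}$.

**AMS Subject Classification:** 62M05, 62G07, 62G20.

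**Key words:** ergodic diffusion, invariant density, derivative estimation, second order efficiency, Pinsker's constant.

## 1. Introduction

Let the process $X$ solve the stochastic differential equation
$$dX_t=S(X_t)\,dt+dW_t,\qquad t\ge0, \tag{1}$$
where $W$ is a standard Wiener process and the unknown trend $S$ is continuous. Assume that a finite constant $G(S)$ makes
$$f_S(x)=\frac1{G(S)}\exp\Big\{2\int_0^xS(v)\,dv\Big\}$$
a probability density. Then (1) has a unique weak solution, which is ergodic with invariant density $f_S$ [13, Section 5.5]. We take $X_0$ independent of $W$ with density $f_S$, so that $X$ is stationary. The aim is to estimate $f_S'=2Sf_S$ from the path $\{X_t,\ 0\le t\le T\}$.

Dalalyan and Kutoyants [5] proved an analogue of Pinsker's theorem [15] for this problem. Their parameter set is a Sobolev ellipsoid on which three integrals controlling ergodicity are bounded by a constant $D$. They found the limit of the normalized minimax risk as $T\to\infty$ and then $D\to\infty$.

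A local version for the trend is given in [4], and Dalalyan [3] made the estimation of both the trend and $f_S'$ sharp adaptive in that setting. Further sharp adaptive results are in [7, 17], and adaptive sup-norm rates are in [1]. These works describe the leading term of the risk under ergodicity assumptions that do not weaken with $T$. Second order expansions are known for the distribution function of independent data [9] and for the invariant density itself [6]. There the first term has order $1/T$ and the Pinsker-type term comes second. In the Gaussian sequence model, Allard [2] obtained a term beyond Pinsker's from the asymptotics of the semi-axes of the ellipsoid.

To our knowledge, two questions about the problem of [5] have remained open. What is the term that follows Pinsker's? For which $D$ is Pinsker's constant correct? We prove a two-term lower bound (Section 2) and a matching upper bound valid for every $T$ (Section 3). We then find the exact range of validity of Pinsker's constant (Section 4) and close with some remarks (Section 5).

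Several ingredients are borrowed. The lower bound uses the van Trees inequality for trigonometric perturbations of a widely spread density, as in [5], where the scheme is credited to [9, 16]. Bottlenecks are a familiar source of lower bounds for Markov chains [10, 18]. The estimator has the kernel of [5] in the form used in [3], and its variance is bounded by the time reversal argument of Lyons and Zheng [14]. The main new step is a least favourable family that loses only $o(D/T)$ of Pinsker's term and spends almost all of $D$ on a small well behind a barrier.

We now fix the notation. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$, let $\chi$ denote an indicator, and let $\xi$ have density $f_S$ and distribution function $F_S$. Fix an integer $k\ge2$ and numbers $R,B_0>0$. The set of trends as above with $\|f_S^{(k+1)}\|^2\le R$ is denoted by $\Sigma(k,R)$. Put
$$\Delta(x,y)=\frac{\chi_{\{y>x\}}-F_S(y)}{f_S(y)},\qquad V(x)=\mathbf E_S\,\Delta(x,\xi)^2,\qquad J(S)=\int f_S'(x)^2\,V(x)\,dx,$$
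$$J_1(S)=\sup_{B>B_0}B^2\!\int_{|x|>B}\! f_S'(x)^2dx,\qquad J_2(S)=\sup_{B>B_0}B^{-2}\!\int_{|x|<B}\! f_S'(x)^2\,\mathbf E_S\Big[\int_0^\xi\Delta(x,y)\,dy\Big]^2dx .$$
We consider the class of [5] and a larger class:
$$\Sigma_D=\{S\in\Sigma(k,R):\ J(S),J_1(S),J_2(S)<D\},\qquad \Sigma_D^*=\{S\in\Sigma(k,R):\ J(S)\le D\}.$$
The minimax risk over all estimators is
$$r_T(D)=\inf_{\bar\vartheta_T}\sup_{S\in\Sigma_D}\mathbf E_S\|\bar\vartheta_T-f_S'\|^2,$$
and $r_T^*(D)\ge r_T(D)$ is defined in the same way with $\Sigma_D^*$. Finally, set
$$\alpha=\Big(\frac{\pi RT(k+1)(2k+1)}{4k}\Big)^{1/(2k+1)},\qquad \Pi_T=\frac{4k\alpha}{\pi(k+1)T}=P(k,R)\,T^{-2k/(2k+1)}, \tag{2}$$
where
$$P(k,R)=(2k+1)\Big(\frac{\pi(k+1)(2k+1)}{4k}\Big)^{-2k/(2k+1)}R^{1/(2k+1)}.$$

In this notation, [5] states that $r_T(D)/\Pi_T\to1$ as $T\to\infty$ and then $D\to\infty$. Theorems 1 and 2 below give, for each $D>0$,
$$\lim_{T\to\infty}T\big(r_T(D)-\Pi_T\big)=\lim_{T\to\infty}T\big(r^*_T(D)-\Pi_T\big)=4D .$$

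## 2. Lower Bound

The lower bound is proved on the smaller class $\Sigma_D$.

**THEOREM 1.** *Let $D=D_T>0$ satisfy $D=o(T)$ as $T\to\infty$.*

*(a) If $\liminf D_T>0$, then*
$$r_T(D)\ge\Pi_T+\frac{4D}T\,(1+o(1)).$$

*(b) If $D^3/\Pi_T\to\infty$, then $r_T(D)\ge(\Pi_T+4D/T)(1+o(1))$.*

*Proof.* Fix $\delta\in(0,1)$. In this proof the constants $C$ depend only on $k,R,\delta$, and inequalities are meant for large $T$. The $o(\cdot)$ terms are uniform in $x$ and in the parameters of the family constructed below.

Suppose that $\eta=\eta_T>0$, $\ell=\ell_T\ge1$ and $A=\ell/\eta$ satisfy
$$\eta\to0,\qquad D\ell\to\infty,\qquad \frac{\eta\alpha\ell}{\ln(1/\eta)}\to\infty,\qquad A^3\alpha=o(T),\qquad D\ell A^2=o(T). \tag{3}$$
We shall prove that
$$r_T(D)\ge(1-C\eta)\,\Pi_T+\Big(\frac{1-\delta}{1+\delta}+o(1)\Big)\frac{4D}{T}. \tag{4}$$

Let us first see that this suffices. For (a), take
$$\eta=\frac1{\alpha\ln\alpha},\quad \ell=\ln^3\alpha\quad\text{if }D\le\alpha^2;\qquad \eta=\max\{\alpha^{-1/2},(D/T)^{1/4}\},\quad \ell=1\quad\text{if }D>\alpha^2 .$$
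In the first case $A=\alpha\ln^4\alpha$, and (3) holds because $T\asymp\alpha^{2k+1}\ge\alpha^5$. In the second case $A\le\alpha^{1/2}$ and $D\ell A^2\le\sqrt{DT}$, so (3) holds again. In both cases $\eta\Pi_T=o(D/T)$, and (a) follows by letting $\delta\to0$.

For (b), keep these choices when $D>1$. When $D\le1$, take $\eta=(D^3\alpha^{2k})^{-1/7}$ and $\ell=1/(\eta D)$. Then $\eta\to0$, $\eta\alpha\ell\ge\alpha$, $\ln(1/\eta)\le C\ln\alpha$ and $D\ell A^2\le A^3=\eta\alpha^{2k}$. Thus (3) holds, and (4) gives (b).

*The parametric family.* Fix four $C^\infty$ functions on $\mathbb R$ with the following properties.

- The function $g_-$ is positive, equals $1$ on $[-1/2,\infty)$, and satisfies $g_-(x-1)=e^{-1}g_-(x)$ for $x\le0$. It is therefore constant on each interval $[-n-1/2,-n]$, $n=0,1,\dots$
- The function $g_+\ge0$ equals $1$ on $(-\infty,0]$, equals $e^{-x}$ on $[3,\infty)$, and vanishes exactly on $[1,2]$.
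- The function $g_0$ takes values in $[0,1]$, equals $1$ on $[1/2,5/2]$, and vanishes outside $[0,3]$.
- The function $s$ is nondecreasing, equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and $\|s'\|^2\le1+\delta$.

With $Q=\int_2^\infty g_+'(x)^2dx$, put
$$\varepsilon=\frac{Q}{(1-\delta)AD},\qquad \rho=\frac{A\ell}{\varepsilon},\qquad \beta^2=\frac{Q}{A^2\ell}.$$
By (3),
$$\varepsilon\to0,\qquad A^2=o(\rho),\qquad \rho=o(T),\qquad \beta^2\rho=(1-\delta)D. \tag{5}$$
Define
$$b(x)=A^{-1}g_-\Big(\frac{x+A}{\ell}\Big)\Big[g_+\Big(\frac x\ell\Big)+\varepsilon g_0\Big(\frac x\ell\Big)\Big].$$
This function equals $1/A$ on the plateau $I=[-A,0]$ and $\varepsilon/A$ on the barrier $[\ell,2\ell]$. The small well lies to the right of the barrier. The integral of $b$ outside $I$ is at most $C\eta$.

Choose a smooth function $w$ with values in $[0,1]$ that vanishes outside $I$, equals $1$ on $[-A+\ell,-\ell]$, and satisfies $|w^{(i)}|\le C\ell^{-i}$ for $i\le k+2$. Set
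$$\lambda_j=\frac{\pi j}A,\qquad e_j(x)=\sqrt{2/A}\,\cos\lambda_jx,\qquad h_j=-\lambda_j^{-2}(we_j)',\qquad h_\theta=\sum_j\theta_jh_j .$$
Here and below $j$ runs over the integers with $\eta\alpha\le\lambda_j<\alpha$. There are at most $A\alpha/\pi$ of them, and $\min_j\ell\lambda_j\to\infty$. Put $\omega_j=\eta+(\ell\lambda_j)^{-1}$. Comparison with integrals and (3) give
$$\sum_j\lambda_j^{-2}\le\frac{CA}{\eta\alpha},\qquad \sum_j\omega_j\le A\alpha\eta+\frac{CA}{\ell}\ln\frac1\eta\le CA\alpha\eta. \tag{6}$$
For each $i\ge0$ the functions $\lambda_j^{-i}e_j^{(i)}$ are orthonormal on $I$. Leibniz's formula therefore yields, for $0\le i\le k+1$,
$$\begin{gathered}\|h_\theta^{(i)}\|^2\le C\sum_j\theta_j^2\lambda_j^{2i-2},\qquad \|h_j^{(i)}\|\le\lambda_j^{i-1}\Big(1+\frac{C}{\ell\lambda_j}\Big),\\ \sup|h_j^{(i)}|\le CA^{-1/2}\lambda_j^{i-1},\qquad \|h_j'-we_j\|\le\frac C{\ell\lambda_j}.\end{gathered} \tag{7}$$

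Let $\nu^2=4\alpha/(\pi T\eta)$ and $\tau=(\rho/T)^{1/4}$. Then $\nu^2=o(\beta^2)$ by (3), and $\tau\to0$. Define the compact set
$$\Theta=\Big\{\theta:\ \|h_\theta^{(k+1)}\|\le(1-\eta)\sqrt R,\quad \sum_j\theta_j^2\le9\nu^2\Big\}.$$
For $\theta\in\Theta$, the Cauchy–Schwarz inequality, (6) and (7) give
$$\|h_\theta'\|^2=o(\beta^2),\qquad \sup\,(Ah_\theta)^2\le\frac{CA^2\nu^2}{\eta\alpha}\le\frac C{\eta\alpha\ell}\to0. \tag{8}$$
Our family consists of the positive densities
$$f_{\theta,u}(x)=Z_u^{-1}\big(1+u\,s(x/\ell)\big)\big(b(x)+h_\theta(x)\big),\qquad\theta\in\Theta,\quad |u|\le\tau .$$
The function $h_\theta$ has integral zero and is supported by $I$. Hence the normalizing constant $Z_u$ does not depend on $\theta$, and
$$1\le Z_u\le1+C\eta,\qquad 0\le dZ_u/du\le C\eta,\qquad f_{\theta,u}/b=1+o(1).$$

**LEMMA 1.** *There is a point $x_0$, independent of $(\theta,u)$, such that the trends corresponding to the densities $f_{\theta,u}(\cdot+x_0)$ all belong to $\Sigma_D$.*

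*Proof.* Write $f=f_{\theta,u}$. The Sobolev norm and $J$ are invariant under translation, so we treat them first. Considering $I$ and its complement separately, we get
$$\|f^{(k+1)}\|^2\le(1-\eta)^2R+CA^{-2}\ell^{-2k-1}\le(1-\eta)^2R+C\eta^2\le R .$$
By (8), and since $\varepsilon,\tau\to0$,
$$\|f'\|^2\le C\beta^2,\qquad\int_\ell^\infty f'^2=(1+o(1))\beta^2,\qquad \mathbf P(\xi>0)\le C\eta. \tag{9}$$

Let $\mathcal K=[-A,3\ell]$, and let $d(x)$ be the distance from $x$ to $\mathcal K$. Outside $\mathcal K$ we have
$$C^{-1}e^{-d(x)/\ell}\le Af(x)\le Ce^{-d(x)/\ell},\qquad|f'(x)|\le Cf(x)/\ell. \tag{10}$$
Thus $F\le C\ell f$ to the left of $\mathcal K$, and $1-F\le C\ell f$ to its right. Let $E_x$ be the interval between $x$ and $\mathcal K$, empty if $x\in\mathcal K$. It follows that
$$|\Delta(x,y)|\le C\ell+\frac{\chi_{\{y\in E_x\}}}{f(y)}\quad(y\notin\mathcal K),\qquad\int_{E_x}\frac{dy}{f(y)}\le\frac{C\ell}{f(x)}\chi_{\{x\notin\mathcal K\}}. \tag{11}$$
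On $\mathcal K$ we use $|\Delta(x,y)|\le1/f(y)$ together with
$$\int_I\frac1f\le2A^2,\qquad\int_\ell^{2\ell}\frac1f=(1+o(1))\rho,\qquad\int_{[0,\ell]\cup[2\ell,3\ell]}\frac1f=o(\rho). \tag{12}$$
The last relation follows by dominated convergence: on $[0,1]\cup[2,3]$ the function $\varepsilon/(g_++\varepsilon g_0)$ is uniformly bounded and tends to zero almost everywhere.

If $x<\ell\le y\le2\ell$, then (9) gives the better bound $|\Delta(x,y)|\le C\eta/f(y)$. Altogether,
$$V(x)\le\rho\,\chi_{\{x\ge\ell\}}+o(\rho)+\frac{C\ell}{f(x)}\chi_{\{x\notin\mathcal K\}} .$$
By (9), (10) and (5),
$$J\le(1+o(1))\beta^2\rho+C/\ell=(1-\delta+o(1))D<D.$$

We now place the origin on a flat step of the left tail. Let
$$n=\big\lceil(A^2+\sqrt\eta\,\rho)^{1/2}/\ell\big\rceil,\qquad M=(n+1/4)\ell,\qquad x_0=-A-M .$$
Then $A^2+\sqrt\eta\,\rho\le M^2=o(\rho)$, and $f'(x)=0$ for $|x-x_0|\le\ell/4$. From (9) and (10),
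$$\int(x-x_0)^2f'(x)^2dx\le CM^2\beta^2=o(D),\qquad \mathbf E(\xi-x_0)^2\le CM^2 .$$
The first inequality shows that $J_1=o(D)$ for the translated density.

It remains to bound $J_2$. Splitting the integral at $|x-x_0|=M/2$, we obtain
$$\int\frac{f'(x)^2}{(x-x_0)^2}\,dx\le C\beta^2\big(M^{-2}+\ell^{-2}e^{-M/\ell}\big)\le\frac{C\beta^2}{M^2}. \tag{13}$$
By (11) and (12),
$$\Big|\int_{x_0}^\xi\Delta(x,y)\,dy\Big|\le C\ell|\xi-x_0|+2A^2+2\rho\,\chi_{\{\xi>0\}}+\frac{C\ell}{f(x)}\chi_{\{x\notin\mathcal K\}} .$$
The sum of the first three terms has second moment at most $C(\ell^2M^2+A^4+\eta\rho^2)$. By (13), its contribution to $J_2$ is at most $C\beta^2(\ell^2+A^2+\sqrt\eta\,\rho)=o(D)$. The square of the last term, multiplied by $f'(x)^2$, is at most $C\chi_{\{|x-x_0|>\ell/4\}}$. Its contribution is therefore at most $C/\ell=o(D)$. □

Translation does not affect the estimation problem, so we continue to work with $f_{\theta,u}$. The next lemma provides a prior that is close to Pinsker's Gaussian prior and is supported by $\Theta$. Write $\partial_j=\partial/\partial\theta_j$ and
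$$a_j=\min\{(\alpha/\lambda_j)^k-1,\ 1/\eta\}.$$

**LEMMA 2.** *There is a probability density $q$ supported by $\Theta$, with $\sqrt q$ Lipschitz, such that for all $j$ and $x$*
$$4\int(\partial_j\sqrt q)^2d\theta\le(1+C\eta)\frac{AT}{4a_j},\qquad\int(Ah_\theta(x))^2q\,d\theta\le C\eta^2,\qquad\int(Ah'_\theta(x))^2q\,d\theta\le\frac C{\ell^2}. \tag{14}$$

*Proof.* Let $z$ be a standard Gaussian vector with density $\gamma$. Put $\theta_j=\sigma_jz_j$, where
$$\sigma_j^2=(1-C_0\eta)\,\frac{4a_j}{AT}$$
and $C_0$ is chosen below. Consider the seminorms $N_1(z)=\|h_\theta^{(k+1)}\|$ and $N_2(z)=(\sum_j\theta_j^2)^{1/2}$.

The definition of $\alpha$ means that
$$\frac4{\pi T}\int_0^\alpha(\alpha^k\lambda^k-\lambda^{2k})\,d\lambda=R .$$
The integrand has total variation at most $\alpha^{2k}$, and $a_j\lambda_j^{2k-1}\le\alpha^{2k-1}$. Hence (7) gives
$$\mathbf EN_1^2\le\sum_j\sigma_j^2\lambda_j^{2k}\Big(1+\frac C{\ell\lambda_j}\Big)\le(1-C_0\eta)\Big(R+\frac C{A\alpha}+\frac C{\ell\alpha}\Big)\le(1-C_0\eta)(R+C_1\eta),$$
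where $C_1$ does not depend on $C_0$. With $C_0=6+C_1/R$ we get $\mathbf EN_1\le(1-3\eta)\sqrt R$. Also $\mathbf EN_2^2=\sum_j\sigma_j^2\le\nu^2$.

The Lipschitz constants of $N_1$ and $N_2$ satisfy
$$L_1^2\le C\max_j\sigma_j^2\lambda_j^{2k}\le\frac C{A\alpha},\qquad L_2^2=\max_j\sigma_j^2\le\frac{\pi\nu^2}{A\alpha}.$$
By (3), $A\alpha\eta^2/\ln(1/\eta)\to\infty$. In particular $L_1=o(\eta)$ and $L_2=o(\nu)$. Every $L$-Lipschitz function $N$ of $z$ satisfies $\mathbf P(N>\mathbf EN+y)\le e^{-y^2/(2L^2)}$ for $y>0$ [12, Theorem 5.6]. Consequently the set
$$\mathcal G=\{z:\ N_1\le(1-2\eta)\sqrt R,\ \ N_2\le2\nu\}$$
has probability at least $1-\eta^2$.

Let $\psi(z)=(1-\operatorname{dist}(z,\mathcal G))_+$, and let $q$ be the density of $\theta$ when $z$ has density $\psi^2\gamma/\int\psi^2\gamma$. The bounds on $L_1,L_2$ show that $q$ is supported by $\Theta$. Moreover $\int\psi^2\gamma\ge1-\eta^2$, and $|\nabla\psi|\le\chi_{\mathcal G^c}$ almost everywhere. Therefore
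$$4\sigma_j^2\int(\partial_j\sqrt q)^2d\theta=\frac{\int(2\,\partial\psi/\partial z_j-z_j\psi)^2\gamma}{\int\psi^2\gamma}\le\frac{(1+2\eta)^2}{1-\eta^2},$$
which proves the first inequality in (14).

Finally, $q$ is at most twice the Gaussian density of $\theta$. By (3), (6) and (7), the other two integrals in (14) are bounded respectively by
$$CA\sum_j\frac{\sigma_j^2}{\lambda_j^2}\le\frac{CA}{T\alpha\eta^2}\le\frac C{(\ell\alpha)^2}\le C\eta^2\qquad\text{and}\qquad CA\nu^2\le\frac C{A\ell}\le\frac C{\ell^2}.\quad\square$$

Give $\theta$ the density $q$. Independently, give $u$ the density $\tau^{-1}\cos^2(\pi u/2\tau)$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2=o(T/\rho)$. Let $\mathbb E$ denote expectation over the parameters and the path. The index $0$ will refer to $u$, so that $\partial_0=\partial/\partial u$.

Let $S_0$ be the trend of $f_{0,0}$ and let $U=\frac12\ln(f_{\theta,u}/f_{0,0})$. The function $U$ is smooth and bounded, and $U'$ has compact support. By the formulas of Girsanov and Itô, the likelihood with respect to the law given by $S_0$ is
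$$\exp\Big\{U(X_0)+U(X_T)-\frac12\int_0^T\big(U''+U'^2+2S_0U'\big)(X_t)\,dt\Big\}.$$
It is positive and smooth in the parameters, with derivatives that are bounded for fixed $T$. Put $l_i=\partial_i\ln f_{\theta,u}$. The score is $l_i(X_0)+\frac12\int_0^Tl_i'(X_t)\,dW_t$, so the Fisher information is
$$\mathcal I_i=\int l_i^2f_{\theta,u}+\frac T4\int l_i'^2f_{\theta,u}.$$

**LEMMA 3.** *We have*
$$\mathbb E\,\mathcal I_j\le(1+C\omega_j)\frac{AT}4,\qquad\mathcal I_0\le(1+\delta+o(1))\frac T{4\rho}.$$

*Proof.* Put $\zeta=Ah_\theta$, so that $|\zeta|\le1/2$ by (8). The function $l_j=Ah_j/(1+\zeta)$ is supported by $I$, where $f_{\theta,u}\le(1+\zeta)/A$. Thus
$$l_j'^2f_{\theta,u}\le A\Big[\frac{h_j'}{(1+\zeta)^{1/2}}-\frac{h_j\zeta'}{(1+\zeta)^{3/2}}\Big]^2 .$$
By (14), $\mathbb E(1+\zeta(x))^{-1}\le1+2\mathbb E|\zeta(x)|\le1+C\eta$ and $\mathbb E\zeta'(x)^2\le C/\ell^2$. Minkowski's inequality and (7) give
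$$\mathbb E\int l_j'^2f_{\theta,u}\le A\big[(1+C\eta)\|h_j'\|+C\|h_j\|/\ell\big]^2\le A(1+C\omega_j).$$
Since $\ell^2\le T$, we also have $\int l_j^2f_{\theta,u}\le CA\lambda_j^{-2}\le CAT\omega_j$. This proves the first bound.

Next, $|l_0|\le C$ and $l_0'(x)=\ell^{-1}s'(x/\ell)(1+us(x/\ell))^{-2}$. This derivative is supported by the barrier, where $f_{\theta,u}=(1+o(1))\varepsilon/A$. Hence
$$\mathcal I_0\le C+(1+\delta+o(1))\frac{T\varepsilon}{4A\ell},$$
and the second bound follows from $A\ell/\varepsilon=\rho=o(T)$. □

We can now prove (4). Let $\mu$ be a smooth function of the parameters and $\bar\mu$ any estimator of it. The van Trees inequality [8] states that
$$\mathbb E(\bar\mu-\mu)^2\ge\frac{(\mathbb E\,\partial_i\mu)^2}{\mathbb E\,\mathcal I_i+\mathcal I_i^{\rm pr}}, \tag{15}$$
where $\mathcal I_i^{\rm pr}$ is the Fisher information of the prior in coordinate $i$. It applies to our prior, although the $\theta_j$ are dependent. Indeed, if $p$ is the joint density of the parameters and the path, integration by parts gives $\mathbb E[(\bar\mu-\mu)\,\partial_i\ln p]=\mathbb E\,\partial_i\mu$, and (15) follows by the Cauchy–Schwarz inequality.

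Let $\beta_0=\|b'\chi_{[2\ell,\infty)}\|=(1+o(1))\beta$. The functions $e_j\chi_I$ and $\beta_0^{-1}b'\chi_{[2\ell,\infty)}$ form an orthonormal system. The corresponding coefficients of $f'_{\theta,u}$ are
$$\mu_j=Z_u^{-1}\int_Ih_\theta'e_j,\qquad\mu_0=Z_u^{-1}(1+u)\beta_0 .$$
Let $\bar\mu_j,\bar\mu_0$ be the coefficients of an arbitrary estimator $\bar\vartheta_T$.

By (7), $\partial_j\mu_j\ge1-C\omega_j$. So (15), together with Lemmas 2 and 3, yields
$$\mathbb E(\bar\mu_j-\mu_j)^2\ge(1-C\omega_j)\frac4{AT}\,\frac{a_j}{1+a_j}\ge\frac4{AT}\big(1-(\lambda_j/\alpha)^k-C\omega_j\big).$$
Summing over $j$ and using (6), we find
$$\sum_j\mathbb E(\bar\mu_j-\mu_j)^2\ge\frac4{AT}\Big(\frac{A\alpha}\pi\,\frac k{k+1}-CA\alpha\eta\Big)\ge(1-C\eta)\Pi_T .$$
Similarly $\partial_0\mu_0=(1+o(1))\beta$, and therefore
$$\mathbb E(\bar\mu_0-\mu_0)^2\ge\frac{4\beta^2\rho}{(1+\delta+o(1))T}=\Big(\frac{1-\delta}{1+\delta}+o(1)\Big)\frac{4D}T .$$
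By Lemma 1 and Bessel's inequality, the maximal risk of $\bar\vartheta_T$ on $\Sigma_D$ is at least the sum of these two bounds. This proves (4) and the theorem. □

## 3. Second Order Efficiency of a Kernel-type Estimator

With $\alpha$ given by (2), define
$$\hat\vartheta_T(x)=\frac1T\int_0^TK_T'(x-X_t)\,dt,\qquad K_T(x)=\frac1\pi\int_0^\alpha\big(1-(\lambda/\alpha)^k\big)\cos(\lambda x)\,d\lambda .$$
The following bound has no remainder term and does not involve $J_1$ or $J_2$.

**THEOREM 2.** *For every $T>0$ and every $S\in\Sigma(k,R)$,*
$$\mathbf E_S\|\hat\vartheta_T-f_S'\|^2\le\Pi_T+\frac{4J(S)}T .$$

*Proof.* We may assume $J(S)<\infty$, and we drop the index $S$. Put
$$\varphi(\lambda)=\mathbf Ee^{\mathrm i\lambda\xi},\qquad\varphi_T(\lambda)=\frac1T\int_0^Te^{\mathrm i\lambda X_t}dt .$$
Since $|\varphi|\le1$, splitting the Fourier integral at $|\lambda|=1$ gives
$$\|f'\|^2\le R+1. \tag{16}$$
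In the same way $f\in L^2(\mathbb R)$, so $f$ vanishes at infinity.

**LEMMA 4.** *For any measurable function $H:\mathbb R\to[0,1]$,*
$$\frac1{2\pi}\int H(\lambda)^2\lambda^2\,\mathbf E|\varphi_T(\lambda)-\varphi(\lambda)|^2d\lambda\le\frac{2\|H\|^2}{\pi T}+\frac{4J(S)}T .$$

*Proof.* Let $g_\lambda(x)=e^{\mathrm i\lambda x}-\varphi(\lambda)$, and set
$$\Gamma_\lambda(y)=\int_{-\infty}^yg_\lambda(x) f(x)\,dx,\qquad\Psi_\lambda(y)=e^{\mathrm i\lambda y}f(y)-\mathrm i\lambda\Gamma_\lambda(y).$$
Integration by parts shows that $\lambda\mapsto\Psi_\lambda(y)$ is the $L^2$ Fourier transform of $x\mapsto f'(x)(\chi_{\{x<y\}}-F(y))$. By the theorems of Plancherel and Tonelli,
$$\frac1{2\pi}\iint\frac{|\Psi_\lambda(y)|^2}{f(y)}\,dy\,d\lambda=J(S). \tag{17}$$
In particular $\int|\Gamma_\lambda|^2/f<\infty$ for almost every $\lambda$. Fix such a $\lambda$. Then $\Gamma_\lambda$ is integrable and vanishes at $\pm\infty$, so
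$$\int\mathrm i\lambda e^{-\mathrm i\lambda y}\Gamma_\lambda(y)\,dy=\int e^{-\mathrm i\lambda y}g_\lambda(y)f(y)\,dy=1-|\varphi(\lambda)|^2 .$$
Expanding $|\Psi_\lambda|^2$, we obtain the identity
$$\lambda^2\int\frac{|\Gamma_\lambda|^2}f=1-2|\varphi(\lambda)|^2+\int\frac{|\Psi_\lambda|^2}f. \tag{18}$$

Let $v$ be a primitive of $2\Gamma_\lambda/f$. It is twice continuously differentiable, and $\frac12v''+Sv'=g_\lambda$. By Itô's formula,
$$Y:=v(X_T)-v(X_0)-\int_0^Tg_\lambda(X_t)\,dt=\int_0^Tv'(X_t)\,dW_t,\qquad\mathbf E|Y|^2=4T\int\frac{|\Gamma_\lambda|^2}f .$$
The transition density of a scalar diffusion with respect to its speed measure is symmetric [11, Section 4.11]. Hence the reversed path $(X_{T-t})_{0\le t\le T}$ has the same law as the original stationary path. It follows that
$$\tilde Y:=v(X_0)-v(X_T)-\int_0^Tg_\lambda(X_t)\,dt$$
has the same law as $Y$. Since $\varphi_T(\lambda)-\varphi(\lambda)=-(Y+\tilde Y)/(2T)$, we get
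$$\mathbf E|\varphi_T(\lambda)-\varphi(\lambda)|^2\le\frac4T\int\frac{|\Gamma_\lambda|^2}f .$$
The lemma now follows from (18) and (17). □

Consider an estimator with Fourier transform $-\mathrm i\lambda H(\lambda)\varphi_T(\lambda)$, where $H$ is even, has compact support and takes values in $[0,1]$. Since $\mathbf E\varphi_T=\varphi$, Lemma 4 bounds its risk by
$$\frac{2\|H\|^2}{\pi T}+\frac1{2\pi}\int(1-H(\lambda))^2\lambda^2|\varphi(\lambda)|^2d\lambda+\frac{4J(S)}T. \tag{19}$$
The estimator $\hat\vartheta_T$ corresponds to $H_*(\lambda)=(1-|\lambda/\alpha|^k)_+$. For this choice the first two terms of (19) add up to at most
$$\frac{8k^2\alpha}{\pi T(k+1)(2k+1)}+\frac R{\alpha^{2k}}=\Pi_T .\qquad\square$$

Theorems 1(a) and 2 together give the announced expansion.

**COROLLARY 1.** *If $\liminf D_T>0$ and $D_T=o(T)$, then each of $r_T(D_T)$ and $r_T^*(D_T)$ equals*
$$P(k,R)\,T^{-2k/(2k+1)}+\frac{4D_T}T\,(1+o(1)).$$
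*The maximal risk of $\hat\vartheta_T$ over either class has the same expansion.*

## 4. Range of Validity of Pinsker's Constant

We now allow $D$ to be arbitrarily small or large.

**THEOREM 3.** *The following statements hold for $r_T$, and also for $r_T^*$.*

*(a) Let $D_T>0$. Then $r_T(D_T)/\Pi_T\to1$ if and only if*
$$D_T\,T^{2k/(6k+3)}\to\infty\qquad\text{and}\qquad D_T\,T^{-1/(2k+1)}\to0 .$$

*(b) There are constants $C$ and $T_0$ such that, for all $T\ge T_0$ and all $D>0$,*
$$C^{-1}\le\frac{r_T(D)}{\min\{D^3,\ \Pi_T+D/T,\ 1\}}\le C .$$

*Proof.* We first show that
$$\|f_S'\|^2\le547\,J(S)^3. \tag{20}$$
Let $m=\max f$. For every $x$,
$$V(x)\ge m^{-2}\int\min(F,1-F)^2f=\frac1{12m^2}.$$
The total variation of $f^{3/2}$ is at least $2m^{3/2}$, and it equals $\frac32\int f^{1/2}|f'|\le\frac32\|f'\|$. Hence $m^{3/2}\le\frac34\|f'\|$ and $J(S)\ge\frac1{12}(4/3)^{4/3}\|f'\|^{2/3}$. This implies (20).

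(a) The two conditions say that $D^3/\Pi_T\to\infty$ and $D/T=o(\Pi_T)$. They are sufficient by Theorems 1(b) and 2.

Suppose that the second condition fails. Then $D\ge cT^{1/(2k+1)}$ along a sequence of values of $T$, for some $c>0$. The risks are nondecreasing in $D$, so Theorem 1(a) gives $\liminf r_T(D)/\Pi_T\ge1+4c/P(k,R)$ along this sequence.

Suppose that the first condition fails. Then $D^3\le N\Pi_T$ along a sequence, for some $N$, and on it $D/T=o(\Pi_T)$. Apply (19) with $H=\min(H_*,1-\kappa)$, where $0<\kappa\le1/2$. For $|\lambda|\le\alpha(\kappa/2)^{1/k}$ we have $H_*^2-H^2\ge\kappa/2$. So the first term of (19) decreases by at least $(\kappa/2)^{1+1/k}\Pi_T$. Also $(1-H)^2\le|\lambda/\alpha|^{2k}+\kappa^2$. Using (20), we obtain
$$r_T^*(D)/\Pi_T\le1-(\kappa/2)^{1+1/k}+547N\kappa^2+o(1).$$
Since $1+1/k<2$, the upper limit along the sequence is less than $1$ when $\kappa$ is small.

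(b) By (16) and (20), the zero estimator has risk at most $\min\{547D^3,R+1\}$ on $\Sigma_D^*$. Together with Theorem 2, this proves the upper bound.

For the lower bound, there is $N\ge1$ such that
$$r_T(D)\ge\tfrac12(\Pi_T+4D/T)\qquad\text{whenever}\quad T\ge N,\quad(N\Pi_T)^{1/3}\le D\le T/N. \tag{21}$$
Indeed, otherwise a sequence of counterexamples with $N\to\infty$ would contradict Theorem 1(b). Choose $T_0\ge N$ so that the interval for $D$ in (21) is nonempty for all $T\ge T_0$.

If $D>T/N$, then $r_T(D)\ge r_T(T/N)\ge2/N$. If $D^3<N\Pi_T$, choose $T'>T$ with $D^3=N\Pi_{T'}$. A longer observation cannot increase the minimax risk, so (21) gives $r_T(D)\ge r_{T'}(D)\ge D^3/(2N)$. The remaining values of $D$ are covered by (21) itself. □

## 5. Remarks

1. If $D_TT^{-1/(2k+1)}\to d\in(0,\infty)$, Corollary 1 shows that the rate is still $T^{-2k/(2k+1)}$, but the exact constant is $P(k,R)+4d$.

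2. By Theorem 3(b), uniformly consistent estimation over $\Sigma_{D_T}$ is possible if and only if $D_T=o(T)$. In particular, it is impossible over the whole ellipsoid $\Sigma(k,R)$. Thus some ergodicity condition is necessary. The bound on $J$ is enough: dropping the other two conditions of [5] changes neither term in Corollary 1.

3. The estimator $\hat\vartheta_T$ requires $k$ and $R$, and no second order adaptation to them is claimed. The second term is identified only for $D_T=o(T)$ bounded away from zero. When $D_T^3=O(\Pi_T)$, or when $D_T$ is at least of order $T$, we obtain the order of the risk but not its constant.
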